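# On the Empirical Convergence of the EM Algorithm: A One-Induction Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Yang, Zhao and Zhu showed that the EM algorithm, run on a finite sample, approaches the true parameter geometrically, up to a statistical error and at a rate that depends on the sample. We give a short, self-contained proof of their Optimal Empirical Convergence Theorem. The idea is to prove a slightly sharper bound, which is *a weighted average of the initial error and the statistical error*. Such a bound automatically keeps the iterates in the ball where the hypotheses apply, so no separate invariance argument and no recursive inequality for the errors is needed. We also recover their results on concentration of the rate, consistency and oracle convergence.

## 1 Introduction

The EM algorithm of Dempster, Laird and Rubin [2] is a standard method of likelihood estimation with latent variables, and its classical convergence theory goes back to C. F. J. Wu [6]. Balakrishnan, Wainwright and Yu [1] obtained finite sample error bounds that decay at a population level rate. Wu, Yang, Zhao and Zhu [5] replaced this rate by a random variable determined by the sample. This note simplifies the proof of their main theorem.

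### 1.1 Problem Setup

Let $(Y,Z)$ have joint density $f_{\theta^*}$ from a family $\{f_\theta\mid\theta\in\Omega\subseteq\mathbb R^p\}$. We observe i.i.d. copies $Y_1,\dots,Y_n$ of $Y$ and form

$$
Q_n(\theta'|\theta)=\frac1n\sum_{k=1}^n\mathbb E_\theta\big[\log f_{\theta'}(Y_k,Z_k)\mid Y_k\big].
$$

Fix radii $0<r\le R$, with $r$ finite. An *empirical EM sequence* is any sequence with $\Theta^0\in B_r(\theta^*)$ and

$$
\Theta^{t+1}\in\arg\max\{Q_n(\theta'|\Theta^t)\mid\theta'\in B_R(\theta^*)\}\qquad(t\ge0).
$$

### 1.2 Main Results and Contributions

Theorem 3.2 of [5] asserts that, with probability at least $1-\delta$,

$$
\|\Theta^t-\theta^*\|\le K^t\|\Theta^0-\theta^*\|+\rho,\qquad \rho=\frac{E}{V-G}. \tag{1}
$$

Here $G,V,E,K$ are the random variables written $\overline\Gamma_n,\overline V_n,\overline E_n,\overline K_n$ in [5], and they are defined in Section 2. Under the same hypotheses we prove

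$$
\|\Theta^t-\theta^*\|\le K^t\|\Theta^0-\theta^*\|+(1-K^t)\rho. \tag{2}
$$

The stronger inequality is the easier one to prove. The hypotheses control an EM step only when it starts in $B_r(\theta^*)$. The right side of (1) can exceed $r$, so (1) alone cannot serve as an induction hypothesis. The right side of (2) is a weighted average of two numbers smaller than $r$, so (2) can.

### 1.3 Related Works

Our argument relates to earlier ones as follows.

1. The proof in [5] first derives a recursive inequality between successive errors (Proposition 3.3). One induction then shows that the iterates stay in $B_r(\theta^*)$ and obey this inequality, and a second induction solves it. We replace these three stages by a single induction, whose step is one displayed line. We keep from [5] the comparison of $Q_n(\cdot|\theta)$ with its value at $\theta^*$. The elementary content of its Lemmas 3.2 and 3.3 is reproved in (5) below.

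2. The factor $1-K^t$ is familiar from perturbed contractions. With a population rate, it occurs as a finite geometric sum in the proof of [1, Theorem 2], and explicitly in Mallik [3, equation (9)]. Both works assume bounds on the EM operator, and both treat invariance of the basin separately, by another induction in [1] and in Section 9.1 of [3]. Here the factor is used to make that separate treatment unnecessary.

3. Controlling an iteration by a scalar sequence chosen in advance is the idea of Kantorovich's majorant method; see Ortega [4]. We borrow the idea but use no result from that theory.

Section 2 recalls the definitions, Section 3 contains the proofs, and Section 4 is a short discussion. The Appendix concerns a convention about $\delta$ and is not used in the proofs.

**Notations and Conventions**

- We translate the parameter so that $\theta^*=0$, and write $B_r$ for the open Euclidean ball of radius $r$ about $0$. We allow $R=\infty$ and set $0^0=1$.
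- $\nabla_1$ is the gradient in the first argument, and $\mathbb E$ is expectation under $\theta^*$.
- As in [5], the $Q$-functions, gradients and means below are assumed to exist and be finite, and the events are taken to be measurable.

## 2 Review of the Data-Adaptive Framework

### 2.1 Definitions

Put $\mathcal E_n=\nabla_1Q_n(0|0)$ and $\Gamma_n(\theta)=\nabla_1Q_n(0|\theta)-\mathcal E_n$. Define $V_n$ as the remainder in

$$
Q_n(x|\theta)-Q_n(0|\theta)=\langle\mathcal E_n+\Gamma_n(\theta),x\rangle+V_n(x|\theta). \tag{3}
$$

With $\theta$ ranging over $B_r$ and $x$ over $B_R$, and with zero denominators excluded, set

$$
G=\sup_\theta\frac{\|\Gamma_n(\theta)\|}{\|\theta\|},\qquad
V=\inf_{x,\theta}\frac{-V_n(x|\theta)}{\|x\|^2},\qquad
E=\|\mathcal E_n\|.
$$

Define $\gamma$ and $\nu$ by the formulas for $G$ and $V$, with $\mathbb E\Gamma_n$ and $\mathbb EV_n$ in place of $\Gamma_n$ and $V_n$. These numbers do not depend on $n$, and they form the *optimal pair* $(\overline\gamma,\overline\nu)$ of [5]. We assume that $r\le R$ are *radii of contraction*, which means that $\gamma<\nu$. The *optimal oracle rate* is $\kappa=\gamma/\nu$.

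### 2.2 Assumptions and the Empirical Rate

Fix $\delta\in(0,1)$. Let $\varepsilon_1,\varepsilon_2,\varepsilon_s\ge0$ be numbers for which each of the following statements has probability at least $1-\delta/3$.

- **(A1)** $\|\Gamma_n(\theta)-\mathbb E\Gamma_n(\theta)\|\le\varepsilon_1\|\theta\|$ for all $\theta\in B_r$.
- **(A2)** $|V_n(x|\theta)-\mathbb EV_n(x|\theta)|\le\varepsilon_2\|x\|^2$ for all $x\in B_R$ and $\theta\in B_r$.
- **(A3)** $E\le\varepsilon_s$.

The event $\mathscr A$ that all three hold then has probability at least $1-\delta$.

The *optimal empirical convergence rate* is

$$
K=\min\Big\{\frac GV,\ \frac{\gamma+\varepsilon_1}{\nu-\varepsilon_2}\Big\}
$$

when $0<V<\infty$, and is the second fraction otherwise. The hypotheses of both theorems below ensure that $\varepsilon_2<\nu$.

*Remark.* The assumptions in [5] are stated at a generic level $1-\delta$. The proof of Lemma 3.2 there invokes each of them at level $1-\delta/3$, without changing the notation for the $\varepsilon$'s. We have made that convention explicit. If each assumption is granted only at level $1-\delta$, our proof gives probability $1-3\delta$. The Appendix shows that the claim of probability $1-\delta$ is false under that reading.

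## 3 Theory for the Convergence of the EM Algorithm

### 3.1 The Optimal Empirical Convergence Theorem

**Theorem 1** (Theorem 3.2 of [5], sharpened). *Suppose that*

$$
\varepsilon_s+r\varepsilon_1+r\varepsilon_2<r(\nu-\gamma). \tag{4}
$$

*Then on $\mathscr A$, and so with probability at least $1-\delta$, we have $K=G/V<1$, and every empirical EM sequence satisfies*

$$
\|\Theta^t\|\le a_t:=K^t\|\Theta^0\|+(1-K^t)\frac{E}{V-G}\qquad\text{for all }t\ge0.
$$

*In particular, (1) holds.*

*Proof.* On $\mathscr A$, the triangle inequality and (4) give

$$
0\le G\le\gamma+\varepsilon_1<\nu-\varepsilon_2\le V
\qquad\text{and}\qquad
E\le\varepsilon_s<r(V-G). \tag{5}
$$

Hence $K=G/V\in[0,1)$, and $a_t$ is a weighted average of two numbers in $[0,r)$. Its formula also shows that $Va_{t+1}=Ga_t+E$.

We have $\|\Theta^0\|=a_0$. Suppose $\|\Theta^t\|\le a_t$, so that $\Theta^t\in B_r$. By (3) and the Cauchy–Schwarz inequality, every $x\in B_R$ with $\|x\|>a_{t+1}$ satisfies

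$$
Q_n(x|\Theta^t)-Q_n(0|\Theta^t)\le(E+Ga_t)\|x\|-V\|x\|^2=V\|x\|\big(a_{t+1}-\|x\|\big)<0.
$$

No such $x$ is a maximizer, so $\|\Theta^{t+1}\|\le a_{t+1}$. ∎

*Remark (consistency).* Letting $t\to\infty$ and using (5), we obtain on $\mathscr A$

$$
\limsup_{t\to\infty}\|\Theta^t\|\le\frac{\varepsilon_s}{(\nu-\varepsilon_2)-(\gamma+\varepsilon_1)}.
$$

Suppose that, for every $\delta$, the three $\varepsilon$'s tend to $0$ as $n\to\infty$. Then (4) eventually holds, and the left side tends to $0$ in probability. This is the consistency result of [5, Theorem 3.3].

*Remark (oracle convergence).* Let $Q_*=\mathbb EQ_n$. By Jensen's inequality, $0$ maximizes $Q_*(x|0)=\mathbb E\log f_x(Y,Z)$. Exchanging gradient and expectation, as is assumed in [5], gives $\mathbb E\mathcal E_n=0$. Taking means in (3), we may therefore run the same induction for $Q_*$, with $(\gamma,\nu,0)$ in place of $(G,V,E)$. It yields $\|\theta^t\|\le\kappa^t\|\theta^0\|$ for oracle EM sequences, which is [5, Theorem 3.1].

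### 3.2 The Optimal Rate Convergence Theorem

For completeness we include the companion result on the rate. Its proof is the calculation of [5] in condensed form.

**Theorem 2** (Theorem 3.4 of [5]). *If $\varepsilon_2<\nu/2$, then on $\mathscr A$,*

$$
|K-\kappa|\le\frac2\nu(\varepsilon_1+\kappa\varepsilon_2).
$$

*Proof.* Applying the triangle inequality in both directions to (A1) and (A2) gives $|G-\gamma|\le\varepsilon_1$ and $|V-\nu|\le\varepsilon_2$. Thus $V>\nu/2$ and $K=G/V$. The claim follows from

$$
V(K-\kappa)=(G-\gamma)-\kappa(V-\nu).\qquad ∎
$$

## 4 Discussion

Probability and the population quantities enter the proof of Theorem 1 only through (5). The induction is deterministic, and it gives (2) with rate $G/V$ for every sample satisfying

$$
E+rG<rV.
$$

This condition says that the statistical error $\rho$ lies in $[0,r)$. The radii $a_t$ move from the initial error to $\rho$, so they remain below $r$, and the iterates remain in $B_r$ with them.

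## Appendix: A Note on the Confidence Level

We show that (1) need not hold with probability $1-\delta$ if (A1)–(A3) are each assumed only with probability $1-\delta$. Some adjustment of levels, such as the one in Section 2.2, is therefore required by the statement itself.

Let $p=1$ and $\theta^*=0$. Let $U$ be uniform on $(0,1)$, and let $(a,b)$ be a function of $U$ with the distribution in the table below. Given $U$, draw $Z\sim\mathcal N(\theta,1/a)$ and then $X\sim\mathcal N(Z,1/b)$. We observe $Y=(U,X)$. Since $\mathbb E_\theta[Z\mid Y]=(a\theta+bX)/(a+b)$, for $n=1$ we have

$$
Q_1(x|\theta)-Q_1(0|\theta)=\Big(\frac{abX}{a+b}+\frac{a^2}{a+b}\,\theta\Big)x-\frac a2x^2.
$$

Thus $\Gamma_1(\theta)=G\theta$ with $G=a^2/(a+b)$, and $V_1(x|\theta)=-Vx^2$ with $V=a/2$. Given $U$, the variable $\mathcal E_1$ is centered Gaussian with variance $ab/(a+b)$.

| Probability | $(a,b)$ | $G$ | $V$ | $\operatorname{Var}(\mathcal E_1\mid U)$ |
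|---|---|---|---|---|
| $0.8$ | $(12,\,36)$ | $3$ | $6$ | $9$ |
| $0.1$ | $(12,\,6)$ | $8$ | $6$ | $4$ |
| $0.1$ | $(4,\,4/3)$ | $3$ | $2$ | $1$ |

It follows that $\gamma=3.5$ and $\nu=5.6$. Take

$$
\delta=0.1,\quad r=10,\quad R=\infty,\quad \varepsilon_1=0.5,\quad \varepsilon_2=0.4,\quad \varepsilon_s=10.
$$

Then (A1) and (A2) each have probability $0.9$, and (A3) has probability at least $0.91$ by Chebyshev's inequality. For all other $n$ and $\delta$, Chebyshev's inequality supplies admissible $\varepsilon$'s of order $(n\delta)^{-1/2}$.

Condition (4) holds, since it reads $19<21$. In the last two rows of the table, however, $V<G$ and $E>0$ almost surely. For $\Theta^0=0$ the right side of (1) is then negative. Hence (1) holds with probability at most $0.8<1-\delta$.
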